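# How Small Is Small? Sharp Limits on the Nonlinearity Needed for VAE Posterior Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian VAE with an affine decoder has no bad local minima. Dai, Wang and Wipf showed that, on a two-point data set, an arbitrarily small soft-threshold nonlinearity creates one with a fully collapsed posterior. We determine how far this result can be pushed. It extends to every data set and to smooth, strictly increasing activations. However, in scale-free terms the nonlinearity must be large, and we find how large. In their single-layer decoder, an odd monotone activation that traps every data set in $\mathbb R^d$ must vanish at the origin to order at least $\log_2 d+\frac12\log_2\log_2 d+\log_2(2/\sqrt\pi)-o(1)$. A smoothed geometric staircase needs only $1+o(1)$ more, while pure powers are suboptimal. For decoders with a hidden layer and biases, the relevant quantity is the ratio between the largest and smallest slope of the activation. Its critical value is $(4+o(1))A\log A$, where $A$ is the top eigenvalue of the data covariance divided by the decoder variance. A leaky soft-threshold attains this value at every width.

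## 1 Introduction

A Gaussian variational autoencoder (VAE) (Kingma and Welling, 2014; Rezende et al., 2014) models data $x^{(1)},\dots,x^{(n)}\in\mathbb R^d$ with a prior $p=\mathcal N(0,I_\kappa)$ and a decoder $\mathcal N(\mu_x(z),\gamma I)$. Each data point has an encoder distribution $q_i=\mathcal N(\mu_z^{(i)},\mathrm{diag}[\sigma_z^{(i)}]^2)$. Training minimizes the energy

$$
\mathcal L=\frac1n\sum_{i=1}^n\Big\{\frac1\gamma\,\mathbb E_{q_i}\|x^{(i)}-\mu_x(z)\|^2+d\log\gamma+2\,\mathbb{KL}[q_i\|p]\Big\}.\tag{1}
$$

Following Dai, Wang and Wipf (2019), henceforth DWW, we treat the encoder moments as free parameters.

Let $\bar x$ and $\Sigma\ne0$ be the empirical mean and covariance, and let $\lambda_{\max}$ be the top eigenvalue of $\Sigma$. The variance $\gamma$ is either frozen at some $\gamma_0$, or learned, in which case we put $\gamma_0=\mathrm{tr}\,\Sigma/d$. A parameter setting is *collapsed* if

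$$
q_i=p\ \text{ for all } i,\qquad \mu_x\equiv\bar x,\qquad\gamma=\gamma_0.\tag{2}
$$

All collapsed settings have the same energy $\mathcal L_0$. We write $A=\lambda_{\max}/\gamma_0$. With learned $\gamma$ we have $1\le A\le d$, and $A/d$ is the fraction of variance in the leading principal component.

With an affine decoder, (2) is a saddle point whenever $A>1$. DWW considered instead

$$
\mu_x(z)=\psi(Wz)+b,\tag{3}
$$

where $\psi$ is the soft-threshold $\pi_\alpha(u)=\mathrm{sign}(u)(|u|-\alpha)_+$, applied entrywise. Their Proposition 1 says that for every $\alpha>0$, some data set makes (2) a bad local minimum, even with learned $\gamma$. The data set in their proof is $\pm(1,1)$. They conclude that very slight departures from an affine decoder can cause collapse.

This leaves open whether realistic data, with $A$ in the hundreds, can be trapped, and whether a milder activation would do. Our contributions are as follows.

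- In Section 4 we extend the DWW example to every data set. We then determine, to within $1+o(1)$, the least order to which an odd monotone activation must vanish for this extension to hold in dimension $d$.
- In Section 5 we allow hidden layers and biases. We determine the least slope ratio that permits a collapsed local minimum, including the leading constant. A leaky version of the DWW activation is asymptotically the worst case.

Section 6 summarizes the consequences and limitations. All proofs are in the appendices.

## 2 Recent Work on the Stability of Collapse

For affine decoders, the landscape of (1) is governed by probabilistic PCA (Tipping and Bishop, 1999; Dai et al., 2017; Lucas et al., 2019). Collapse thresholds are known for several extensions of this model (Wang and Ziyin, 2022; Dang et al., 2023), and recently for other latent families (arXiv:2612.25602).

At the opposite extreme, Li et al. (2025) perturb the decoder in an unrestricted function space and obtain the stability criterion $\gamma>\lambda_{\max}$. Li (2026) extends this to partial collapse, and observes that the encoder mean and variance couple only to the first and second Hermite modes of the decoder. That coupling also underlies our Lemma 1.

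In both regimes, complete collapse with learned $\gamma$ is unstable unless the data are isotropic. The DWW example lies between them, since its decoder is nonlinear but cannot move in every direction. It parallels a result of Yun et al. (2019) for supervised networks. We know of no earlier lower bound on the nonlinearity that such an example requires.

Collapse can also be excluded by forcing the whole decoder to be inverse Lipschitz or locally bi-Lipschitz (Kinoshita et al., 2023; Song et al., 2025). We constrain only the activation. The collapsed solution therefore remains in the model, and the question is whether it is a trap.

Our lower bounds use two classical tools. One is the comparison of multiplicative convolutions by averaging against nearly homogeneous weights, familiar from the theory of regular variation (Drasin and Shea, 1976; Bingham et al., 1987). The other is the Gaussian noise stability inequality of Borell (1985).

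## 3 A Taxonomy of Small Nonlinearities

An *activation* is a nonconstant, locally Lipschitz function $\psi:\mathbb R\to\mathbb R$ of polynomial growth with $\psi(0)=0$. *Monotone* means nondecreasing. There are three natural ways to compare $\psi$ with the identity.

1. **Uniform distance:** $\sup_u|\psi(u)-u|$.
2. **Order of vanishing:** $\nu(\psi)=\sup\{s:\psi(u)=O(|u|^s)\text{ as }u\to0\}\in[1,\infty]$.
3. **Slope ratio:** the least $K$ such that $\ell\le\psi'\le K\ell$ almost everywhere, for some $\ell>0$.

Replacing $\psi$ by $\alpha\psi(\cdot/\alpha)$ multiplies the first quantity by $\alpha$ and leaves the others unchanged. The soft-threshold has uniform distance $\alpha$, but its order and slope ratio are infinite. We will see that the two scale-free quantities are the ones that limit collapse.

Our analysis rests on one test. For a centered decoder $g=\mu_x-\bar x$, define

$$
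e(z)=\Big(z_k,\ \tfrac{z_k^2-1}{\sqrt2}\Big)_{k\le\kappa},\qquad B=\mathbb E_p[g\,e^\top],\qquad S(g)=\frac{\mathrm{tr}(B^\top\Sigma B)}{\mathbb E_p\|g\|^2},
$$

with $S(0)=0$. Call a sequence $g_k\in L^4(p)$ *vanishing* if $\mathbb E_p\|g_k\|^4\le\epsilon_k\,\mathbb E_p\|g_k\|^2$ for some $\epsilon_k\to0$.

**Lemma 1.** *Let $g_k$ be a vanishing sequence.*

*(a) Suppose $\limsup S(g_k)<\gamma_0$, the encoders tend to the prior, and $\gamma\to\gamma_0$. Then eventually $\mathcal L\ge\mathcal L_0$, with equality only at collapsed settings.*

*(b) Suppose $\liminf S(g_k)>\gamma_0$. Then there are encoders tending to the prior for which eventually $\mathcal L<\mathcal L_0$ at $\gamma=\gamma_0$.*

The lemma measures the decoder as a function rather than through its weights. This matters because, in the DWW example, the Hessian with respect to $W$ is zero.

## 4 Insights from the Single-Layer Decoder

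In model (3), consider the collapsed setting $W=0$, $b=\bar x$. Throughout, $\xi\sim\mathcal N(0,1)$. Define

$$
a(\omega)=\mathbb E[\xi\,\psi(\omega\xi)],\qquad v(\omega)=\mathbb E[\psi(\omega\xi)^2],\qquad\bar\rho(\psi)=\limsup_{\omega\downarrow0}\frac{a(\omega)^2}{v(\omega)}.
$$

Thus $\bar\rho$ measures how much of a weakly driven unit is linear in $z$. We also need the largest variance along a sign vector,

$$
\lambda_\flat=\max_{0\ne s\in\{0,\pm1\}^d}\frac{s^\top\Sigma s}{\|s\|^2}\ \ge\ \frac{\lambda_{\max}}{1+\frac14\log d}.\tag{4}
$$

**Proposition 2.** *Fix any $\kappa\ge1$. If $\psi$ is odd and $\bar\rho(\psi)\lambda_{\max}<\gamma_0$, the collapsed setting is a strict local minimum of (1). For any activation, if $\bar\rho(\psi)\lambda_\flat>\gamma_0$, it is not a local minimum.*

The soft-threshold has $\bar\rho=0$. So does the smooth, strictly increasing function $u\,e^{-\alpha^2/u^2}$, which is also within $\alpha$ of the identity. Both therefore trap **every** data set, for every $\kappa$ and every $\gamma_0$. These minima are suboptimal whenever $A>1$ and $\alpha$ is small enough.

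Both examples vanish to infinite order. To see what finite order allows, suppose first that $\psi$ is odd and $\psi(u)\sim c\,u^\nu$ as $u\downarrow0$. Then

$$
\bar\rho(\psi)=\frac{2\,\Gamma(\nu/2+1)^2}{\sqrt\pi\,\Gamma(\nu+1/2)}\ \sim\ \sqrt2\,\nu\,2^{-\nu}\qquad(\nu\to\infty).\tag{5}
$$

A general activation can behave differently at every scale, so (5) gives no general lower bound. Our first main result supplies one. Define

$$
r(\nu)=\frac{2^{1-\nu}\,\Gamma(\nu+1)}{\sqrt\pi\,\Gamma(\nu+1/2)}\ \sim\ \frac2{\sqrt\pi}\,\sqrt\nu\,2^{-\nu}.
$$

**Proposition 3.** *Every monotone activation of finite order $\nu$ satisfies $\bar\rho(\psi)\ge r(\nu)/2$. If it is also odd, then $\bar\rho(\psi)\ge r(\nu)$.*

This bound is smaller than (5) by a factor of order $\sqrt\nu$. The next result shows that the difference is real.

**Proposition 4.** *For every $\alpha>0$ and $\nu>1$ there is an odd, strictly increasing $C^1$ activation of order $\nu$, within uniform distance $\alpha$ of the identity, such that*

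$$
\bar\rho(\psi)\le(2+o(1))\,r(\nu)\qquad(\nu\to\infty).
$$

The example is a smoothed staircase with geometrically spaced steps. The steps that determine $a(\omega)$ lie near $\omega\sqrt\nu$, while those that determine $v(\omega)$ lie near $\omega\sqrt{2\nu}$. We make the grid invariant under multiplication by $\sqrt2$, so that $a^2$ and $v$ rise and fall together.

Call $\psi$ *universal in dimension $d$* if, with learned $\gamma$, the collapsed setting is a local minimum for every data set in $\mathbb R^d$.

**Corollary 5.** *Let $\nu^*(d)$ be the infimum of the orders of odd monotone activations that are universal in dimension $d$, and let*

$$
P(d)=\log_2d+\tfrac12\log_2\log_2d+\log_2(2/\sqrt\pi).
$$

*Then*

$$
P(d)-o(1)\ \le\ \nu^*(d)\ \le\ P(d)+1+o(1).
$$

*Without oddness, the same holds with the lower bound reduced by one.*

The lower bound already holds for $\pm(1,\dots,1)$, the $d$-dimensional version of the DWW data. For $d=3072$, the size of a CIFAR image, an odd monotone activation must have order greater than 13. By (5), powers need order $\log_2d+\log_2\log_2d+O(1)$, so they are not optimal. Finally, no real-analytic monotone activation is universal in all dimensions, although a $C^\infty$ one is.

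Monotonicity cannot be dropped. The Lipschitz activation $u\sin(\tau\log|u|)$ has order one, yet it is universal in any given dimension once $\tau$ is large.

## 5 Extending to Decoders with Hidden Layers

### 5.1 From Order of Vanishing to Slope Ratio

We now consider

$$
\mu_x(z)=V\psi(Wz+c)+b,\qquad V\in\mathbb R^{d\times m}.\tag{6}
$$

This decoder can be constant because $V=0$, while its hidden units operate at any location and scale. The behavior of $\psi$ at the origin is no longer decisive, and the slope ratio takes its place.

For $K>1$, let $f_T(u)=u+(K-1)(u-T)_+$, a leaky ReLU with its kink at $T$. Define

$$
\varrho(K)=\inf_{T\in\mathbb R}\frac{(\mathbb Ef_T'(\xi))^2}{\mathrm{Var}\,f_T(\xi)}.
$$

Appendix E shows that

$$
\varrho(K)\ge\frac{4K}{(K+1)^2},\qquad\varrho(K)=(4+o(1))\frac{\log K}K.\tag{7}
$$

The lower bound applies to any network with an affine output layer. Say that a Lipschitz function $h:\mathbb R^\kappa\to\mathbb R$ has *slope ratio at most $K$* if there are reals $\ell_k$, not all zero, such that each $\partial_kh$ lies between $\ell_k$ and $K\ell_k$ almost everywhere.

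**Proposition 6.** *Suppose $\varrho(K)A>1$.*

*(a) For a decoder $Vh(z)+b$ of any depth, a collapsed setting is not a local minimum if some coordinate of $h$ has slope ratio at most $K$.*

*(b) If $\psi$ has slope ratio at most $K$, then (6) has no collapsed local minimum with $W\ne0$. If $m\ge d$, it has none at all.*

Some proviso for $W=0$ is needed even for the identity activation. When $m=1$, taking $W=0$ and $V$ along an eigenvector of $\Sigma$ with eigenvalue below $\gamma_0$ gives a local minimum, by Lemma 1(a).

A leaky soft-threshold matches the bound.

**Proposition 7.** *There is a function $\varrho^+(K)=(4+o(1))(\log K)/K$ with the following property. Take any $\alpha>0$, any $m,\kappa\ge1$, and*

$$
\psi(u)=\tfrac1Ku+\big(1-\tfrac1K\big)\pi_\alpha(u).
$$

*For every data set with $\varrho^+(K)A<1$, model (6) has a collapsed local minimum at which every row of $W$ is nonzero. It is suboptimal if $A>1$. The same holds for a sufficiently fine real-analytic smoothing of $\psi$.*

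**Corollary 8.** *For a given data set, the infimum of the slope ratios for which (6) can have a collapsed local minimum with $W\ne0$ is*

$$
(4+o(1))\,A\log A\qquad(A\to\infty),
$$

*uniformly in the data, $m$ and $\kappa$. For $m\ge d$, the condition $W\ne0$ can be omitted.*

### 5.2 Practical Implications

**A small leak suffices.** A leaky ReLU with negative slope $0.01$ has $K=100$, so Proposition 6 applies once $A\ge26$. With learned $\gamma$ and $d=784$, this holds whenever the leading principal component carries $3.4\%$ of the variance.

**Depth compounds the slope ratio.** Consider $L$ hidden layers of one unit each, with an activation of slope ratio $K_0$. If the last unit is nonconstant, its slope ratio is at most $K_0^L$. For leaky soft-thresholds with zero biases and connecting weights $K_0$, the kinks align, and the composite is a multiple of a leaky soft-threshold with ratio $K_0^L$. The proof of Proposition 7 then applies unchanged. For these chains, collapsed minima with a nonconstant last unit first become possible at $K_0^L=(4+o(1))A\log A$.

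**Warm-start has a definite target.** Our results allow a frozen variance. Collapse is unstable for $\gamma_0<r(\nu)\lambda_\flat/2$ in the setting of Proposition 3, and for $\gamma_0<\varrho(K)\lambda_{\max}$ in that of Proposition 6. For the original DWW decoder, no positive variance is small enough.

**The autoencoder need not share the trap.** In the examples of Propositions 4 and 7, the deterministic autoencoder can descend from the collapsed setting. Choose an output $j$ with nonzero variance, set the first code coordinate to $t(x^{(i)}_j-\bar x_j)$, and set $W_{j1}=t$ or $V_{j1}=t$, respectively. For small $t>0$, every nonzero residual in that output shrinks.

For $\kappa=1$ and $\psi(u)=u^\nu$ with $\nu$ odd, more is true. Since $\psi(wz)=\psi(w)\psi(z)$, the autoencoder loss is the rank-one PCA loss after a homeomorphism, and it has no bad local minima at all. Yet the VAE traps every data set once the value in (5) is below $1/d$.

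## 6 Discussion

The DWW example can be strengthened from one data set to all of them, and from a kinked activation to a smooth one. It cannot be strengthened to monotone activations that are nearly linear in a scale-free sense.

1. In the single-layer decoder, trapping all data requires vanishing to order $\log_2d+\frac12\log_2\log_2d+O(1)$.
2. With a hidden layer, trapping a given data set through nonconstant units requires slope ratio $(4+o(1))A\log A$.

These statements concern exact and complete collapse, as does Proposition 1 of DWW. They do not rule out partially or approximately collapsed minima. Proposition 6 also need not apply to deep, wide networks with weights of mixed sign, whose units may not be monotone. Finally, we have not closed the additive gap in Corollary 5.

## Appendix A. Proof of Lemma 1

Translate so that $\bar x=0$, and drop the index $k$. Put

$$
\delta_i=\big(\mu_z^{(i)},\sqrt2(\sigma_z^{(i)}-1)\big),\qquad t^2=\frac1n\sum_i\|\delta_i\|^2,\qquad y^2=\mathbb E_p\|g\|^2,
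$$

with the entries of $\delta_i$ ordered like those of $e$. Since $y^4\le\mathbb E_p\|g\|^4$, a vanishing sequence has $y\to0$. Taylor expansion at the prior gives

$$
q_i/p=1+\delta_i^\top e+O(\|\delta_i\|^2)\ \text{ in }L^2(p),\qquad2\,\mathbb{KL}[q_i\|p]=\|\delta_i\|^2+O(\|\delta_i\|^3).
$$

Using $\sum_ix^{(i)}=0$ and Cauchy–Schwarz, the average reconstruction error is

$$
\mathrm{tr}\,\Sigma+y^2-\frac2n\sum_ix^{(i)\top}B\delta_i+O\Big(t\sqrt{\mathbb E_p\|g\|^4}+t^2y\Big).
$$

The remainder is $o(y^2+t^2)$. Hence

$$
\mathcal L-\mathcal L_0=\frac{y^2}\gamma-\frac2{n\gamma}\sum_ix^{(i)\top}B\delta_i+t^2+o(y^2+t^2)+\zeta(\gamma),\tag{8}
$$

where $\zeta(\gamma)=(1/\gamma-1/\gamma_0)\,\mathrm{tr}\,\Sigma+d\log(\gamma/\gamma_0)$. If $\gamma$ is frozen, $\zeta=0$. If it is learned, $\zeta>0$ except at $\gamma_0$.

(a) By Cauchy–Schwarz, the first three terms of (8) are at least

$$
y^2/\gamma-2\sqrt{S(g)}\,yt/\gamma+t^2.
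$$

This form is eventually uniformly positive definite, so it absorbs the remainder. Equality $\mathcal L=\mathcal L_0$ then requires $y=t=0$ and $\gamma=\gamma_0$.

(b) Take $\gamma=\gamma_0$ and $\delta_i=B^\top x^{(i)}/\gamma_0$. The coordinates of $e$ are orthonormal, so $\|B\|_F\le y$ and $t=O(y)$. Then (8) equals $y^2(\gamma_0-S(g))/\gamma_0^2+o(y^2)$, which is eventually negative. ∎

## Appendix B. Proof of Proposition 2 and the Examples

**Fourth moments.** We first show that every activation satisfies

$$
\mathbb E\,\psi(\omega\xi)^4=o(v(\omega))\qquad(\omega\downarrow0).\tag{9}
$$

Fix $0<\eta<\sup\psi^2$ and let $t=\min\{|u|:\psi(u)^2\ge\eta\}>0$. The event $|\omega\xi|<t$ contributes at most $\eta\,v(\omega)$. By polynomial growth, its complement contributes at most $\omega^{-O(1)}e^{-t^2/2\omega^2}$.

By continuity, $\psi^2\ge\eta/2$ on some interval inside $(-t',t')$ with $t'<t$. Thus $v(\omega)\ge c\,e^{-t'^2/2\omega^2}$ for small $\omega$, and the second contribution is $o(v(\omega))$. Since $\eta$ is arbitrarily small, (9) follows.

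**Stability.** Let $\psi$ be odd, and take any sequence with $W\to0$ and $b\to\bar x$. Let $\omega_j$ be the norm of row $j$ of $W$. By oddness,

$$
\mathbb E_p\|g\|^2=\sum_jv(\omega_j)+\|b-\bar x\|^2,\qquad\|B\|_F^2=\sum_ja(\omega_j)^2.
$$

The sequence is vanishing by (9), and $\limsup S(g)\le\bar\rho\,\lambda_{\max}$. Apply Lemma 1(a). The minimum is strict because $g=0$ forces $W=0$ and $b=\bar x$.

**Instability.** Let $s$ attain the maximum in (4). Set the first column of $W$ to $\omega s$, the other columns to zero, and $b=\bar x$. Then $\mathbb E_p\|g\|^2=\|s\|^2v(\omega)$ and $\mathbb E_p[gz_1]=a(\omega)s$. Therefore $S(g)\ge\lambda_\flat\,a(\omega)^2/v(\omega)$. Apply Lemma 1(b) along scales realizing $\bar\rho$. ∎

**Inequality (4).** Let $u$ be a top unit eigenvector, with sorted absolute entries $u_1\ge\dots\ge u_d$, and put $u_{d+1}=0$. Write $u=\sum_k(u_k-u_{k+1})s_k$, where $s_k$ is a sign vector with $k$ nonzero entries. The triangle inequality gives

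$$
\sqrt{\lambda_{\max}}\le\sqrt{\lambda_\flat}\sum_ku_k\big(\sqrt k-\sqrt{k-1}\big).
$$

Now use Cauchy–Schwarz and $(\sqrt k-\sqrt{k-1})^2\le\frac14\log\frac k{k-1}$ for $k\ge2$.

**Flat activations.** For odd monotone $\psi$ and any $T>0$, splitting at $|\xi|=T$ gives

$$
\frac{a(\omega)}{\sqrt{v(\omega)}}\le\frac{\psi(\omega T)}{\sqrt{v(\omega)}}+\sqrt{\mathbb E[\xi^2;|\xi|>T]}.
$$

For $\pi_\alpha$, the first term is eventually zero. For $ue^{-\alpha^2/u^2}$ it tends to zero, since $v(\omega)\ge\psi(2\omega T)^2\,\mathbb P(|\xi|>2T)$. Letting $T\to\infty$ gives $\bar\rho=0$.

**Powers.** Dominated convergence gives $\bar\rho=(\mathbb E|\xi|^{\nu+1})^2/\mathbb E|\xi|^{2\nu}$, which is (5).

**The oscillating example.** Put $F(\tau)=\mathbb E|\xi|^{2+i\tau}$, which tends to zero by the Riemann–Lebesgue lemma. For $\psi(u)=u\sin(\tau\log|u|)$, we have $|a(\omega)|\le\omega|F(\tau)|$ and $v(\omega)\ge\frac12\omega^2(1-|F(2\tau)|)$. Hence $\bar\rho\to0$ as $\tau\to\infty$.

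**Suboptimality.** If $A>1$, Lemma 1(b) with $g=\epsilon uz_1$, for a top eigenvector $u$, gives an affine solution with energy below $\mathcal L_0$. Inserting an activation within $\alpha$ of the identity changes its energy by $O(\alpha)$ as $\alpha\to0$.

## Appendix C. Proof of Proposition 3

Let $\varphi$ be the standard normal density and $Q$ its upper tail. Put $M(t)=\psi(t)^2+\psi(-t)^2$. This function is nondecreasing on $[0,\infty)$. It is positive for $t>0$ because the order is finite. By Fubini's theorem,

$$
a(\omega)=\int_{\mathbb R}\varphi(t/\omega)\,d\psi(t),\qquad v(\omega)=\int_0^\infty Q(t/\omega)\,dM(t).\tag{10}
$$

**Step 1: a bound that is linear in $M$.** Split $a=a_++a_-$ over the two half-lines. Since $d\psi\ge0$ and $\varphi$ decreases on $[0,\infty)$,

$$
a_+(\omega)^2\ge\int_0^\infty\!\!\int_0^\infty\varphi\Big(\frac{\max(s,t)}\omega\Big)^2d\psi(s)\,d\psi(t)=\int_0^\infty\varphi(t/\omega)^2\,d(\psi^2)(t).
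$$

The analogous bound holds for $a_-$. Also $a^2\ge\chi(a_+^2+a_-^2)$, with $\chi=1$ in general and $\chi=2$ for odd $\psi$. Define

$$
F(\omega)=\chi\int_0^1\varphi(t/\omega)^2\,dM(t),\qquad G(\omega)=\int_0^1Q(t/\omega)\,dM(t).
$$

Then $a^2\ge F$. Moreover $G/v\to1$ as $\omega\downarrow0$, because $v-G\le\omega^{-O(1)}e^{-1/2\omega^2}$ while $G\ge M(\frac12)Q(\frac1{2\omega})$.

If the proposition fails, there are therefore $\omega_0>0$ and $0<r'<\chi r(\nu)/2$ with

$$
F\le r'G\quad\text{on }(0,\omega_0].\tag{11}
$$

**Step 2: averaging over scales.** For $\epsilon,\delta\in(0,1)$, let

$$
k_\delta(\omega)=\omega^{-2\nu-\epsilon}\min(1,\omega/\delta)^{2\epsilon},\qquad J_\delta=\int_0^1k_\delta\,dM.
$$

By the definition of $\nu$, $M(t)=O(t^{2\nu-\epsilon/2})$. Summing over dyadic intervals shows that $J_\delta<\infty$. On the other hand, monotone convergence gives

$$
\lim_{\delta\downarrow0}J_\delta=\int_0^1t^{-2\nu-\epsilon}\,dM(t)\ge\sup_{0<t\le1}M(t)\,t^{-2\nu-\epsilon}=\infty.
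$$

The slope of $\log k_\delta$ against $\log\omega$ is $-2\nu\pm\epsilon$. Hence, for all $t,T>0$,

$$
T^{2\nu}e^{-\epsilon|\log T|}\le\frac{k_\delta(t/T)}{k_\delta(t)}\le T^{2\nu}e^{\epsilon|\log T|}.
$$

Exchanging integrals and substituting $T=t/\omega$ gives

$$
\int_0^\infty Fk_\delta\,\frac{d\omega}\omega\ge N_\epsilon J_\delta,\qquad\int_0^\infty Gk_\delta\,\frac{d\omega}\omega\le D_\epsilon J_\delta,
$$

where

$$
N_\epsilon=\chi\int_0^\infty\varphi(T)^2\,T^{2\nu-1}e^{-\epsilon|\log T|}\,dT,\qquad D_\epsilon=\int_0^\infty Q(T)\,T^{2\nu-1}e^{\epsilon|\log T|}\,dT.
$$

**Step 3: the contradiction.** Use (11) below $\omega_0$ and $F\le M(1)$ above it. This yields

$$
(N_\epsilon-r'D_\epsilon)\,J_\delta\le M(1)\int_{\omega_0}^\infty\omega^{-2\nu-\epsilon-1}\,d\omega.
$$

The right side is finite and independent of $\delta$. Letting $\delta\downarrow0$ forces $N_\epsilon\le r'D_\epsilon$. Letting $\epsilon\downarrow0$ then gives

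$$
r'\ge\frac{N_0}{D_0}=\frac{\chi\,\Gamma(\nu)/(4\pi)}{2^\nu\,\Gamma(\nu+\frac12)/(4\nu\sqrt\pi)}=\frac\chi2\,r(\nu),
$$

contrary to the choice of $r'$. ∎

## Appendix D. Proofs of Proposition 4 and Corollary 5

**The staircase.** Let $N=\lceil\nu^{1/4}\rceil$, $h=(\log2)/(2N)$, and $t_k=e^{kh}$ for $k\in\mathbb Z$. Then $t_{k+N}=\sqrt2\,t_k$. As $\nu\to\infty$, we have $h\to0$ and $\nu h^2\to\infty$. Let $\psi_0$ be the odd function equal to $t_k^\nu$ on $[t_k,t_{k+1})$.

Fix $\omega>0$, and write $T_k=t_k/\omega$ and $g_k=T_k^\nu\varphi(T_k)$. The identities (10) also hold for $\psi_0$, and give

$$
a(\omega)\le2\omega^\nu\sum_kg_k,\qquad v(\omega)=2(1-e^{-2\nu h})\,\omega^{2\nu}\sum_kT_k^{2\nu}Q(T_k).
$$

Let $R=Q/\varphi$ be the Mills ratio, which is decreasing and satisfies $R(x)\sim1/x$. Shift the last sum by $N$ and use $\varphi(\sqrt2\,T)=\sqrt{2\pi}\,\varphi(T)^2$. This gives

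$$
\sum_kT_k^{2\nu}Q(T_k)=2^\nu\sqrt{2\pi}\sum_kg_k^2\,R(\sqrt2\,T_k).\tag{12}
$$

Choose $j$ with $T_j\le\sqrt\nu<T_{j+1}$. In the variable $x=\log(T/\sqrt\nu)$, the function $\log(T^\nu\varphi(T))$ equals, up to a constant,

$$
H(x)=\nu x-\tfrac\nu2(e^{2x}-1).
$$

This function is concave, with maximum $H(0)=0$. Since $h<\frac12$, we have $H(\pm h)\le-\nu h^2/2$. By concavity, each step outward from the pair $j,j+1$ multiplies $g_k$ by at most $e^{-\nu h^2/2}$. Hence

$$
\sum_kg_k\le\frac{g_j+g_{j+1}}{1-e^{-\nu h^2/2}}.
$$

Keeping only the same two terms on the right of (12),

$$
\sum_kg_k^2\,R(\sqrt2\,T_k)\ge\tfrac12(g_j+g_{j+1})^2\,R(\sqrt{2\nu}\,e^h).
$$

Therefore, uniformly in $\omega$,

$$
\frac{a(\omega)^2}{v(\omega)}\le\frac{(4+o(1))\,2^{-\nu}}{\sqrt{2\pi}\,R(\sqrt{2\nu}\,e^h)}=\Big(\frac4{\sqrt\pi}+o(1)\Big)\sqrt\nu\,2^{-\nu}=(2+o(1))\,r(\nu).
$$

**Smoothing.** For $\eta>0$, put $\psi_\eta(u)=\mathbb E\,\psi_0(e^{\eta\xi}u)$. For $u>0$ this is a Gaussian convolution in $\log u$, so it has positive derivative. It also has the form $u^\nu P_\eta(\log u)$, where $P_\eta$ is smooth, positive and $h$-periodic. Thus $\psi_\eta$ is odd, strictly increasing, $C^1$, and of order $\nu$.

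As $\eta\downarrow0$, dominated convergence gives $\psi_\eta(\omega\xi)\to\psi_0(\omega\xi)$ in $L^2$, uniformly for $\omega\in[1,e^h]$. The ratio $a^2/v$ is $h$-periodic in $\log\omega$. We can therefore choose $\eta$ so that its supremum increases by at most $r(\nu)/\nu$.

Finally, keep $\psi_\eta$ on a small neighborhood of zero, and join it to the identity on $|u|\ge\alpha$, keeping it odd, $C^1$ and strictly increasing. The result is within $\alpha$ of the identity. The modification changes $a$ and $v$ by $O(e^{-c/\omega^2})$, whereas $a\asymp\omega^\nu$ and $v\asymp\omega^{2\nu}$. So $\bar\rho$ is unchanged. ∎

**Corollary 5.** The data $\pm(1,\dots,1)$ have $\gamma_0=1$ and $\lambda_\flat=d$. By Propositions 2 and 3, a universal monotone activation of finite order must have $r(\nu)\le1/d$ if it is odd, and $r(\nu)\le2/d$ in general.

Conversely, every data set has $A\le d$. The activation of Proposition 4 is therefore universal once $(2+o(1))r(\nu)<1/d$. Inverting $r(\nu)\sim(2/\sqrt\pi)\sqrt\nu\,2^{-\nu}$ gives both bounds. ∎

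## Appendix E. Proofs of Proposition 6 and Estimate (7)

Let $z,z_t$ be jointly standard Gaussian vectors in $\mathbb R^\kappa$ with cross-covariance $tI$, where $0\le t\le1$. Expansion in Hermite polynomials gives the standard identity

$$
\mathrm{Var}\,h(z)=\sum_k\int_0^1\mathbb E[\partial_kh(z)\,\partial_kh(z_t)]\,dt\tag{13}
$$

for Lipschitz $h$. In particular, $\mathrm{Var}\,h\le\mathbb E\|\nabla h\|^2$.

We use Borell's inequality in its functional form (Borell, 1985; see Mossel et al., 2010). If $\chi:\mathbb R^\kappa\to[0,1]$ has Gaussian mean $Q(T)$, then

$$
\mathbb E[\chi(z)\chi(z_t)]\le\mathbb P\big(z_1>T,\ (z_t)_1>T\big).
$$

**Part (a).** Let the scalar unit $h$ have slope ratio at most $K$. Write $\partial_kh=\ell_k(1+(K-1)\chi_k)$ with $0\le\chi_k\le1$, and choose $T_k$ with $Q(T_k)=\mathbb E\chi_k$.

Expand the product in the $k$-th term of (13) and apply Borell's inequality. By (13) for $f_{T_k}$, that term is at most

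$$
\ell_k^2\,\mathrm{Var}f_{T_k}\le\frac{\ell_k^2(\mathbb Ef_{T_k}')^2}{\varrho(K)}=\frac{(\mathbb E\,\partial_kh)^2}{\varrho(K)}.
$$

If $\mathbb E\chi_k\in\{0,1\}$, the final bound holds because $\partial_kh$ is constant and $\varrho\le1$. Since $\mathbb E\,\partial_kh=\mathbb E[z_kh]$, we obtain

$$
\|\mathbb E[zh]\|^2\ge\varrho(K)\,\mathrm{Var}\,h.
$$

Let $u$ be a top unit eigenvector of $\Sigma$. Changing one column of $V$ and the bias by $O(\epsilon)$ produces $g=\epsilon u\,(h-\mathbb Eh)$. This family is vanishing as $\epsilon\to0$, and $S(g)\ge\varrho(K)\lambda_{\max}>\gamma_0$. Apply Lemma 1(b).

**Part (b).** A nonzero row of $W$ gives a unit covered by (a). Suppose then that $W=0$ and $m\ge d$. After adjusting $b$, there are arbitrarily close collapsed settings at which $V$ has rank $d$ and $\psi$ is differentiable at every entry of $c$.

At such a setting, solve $V\,\mathrm{diag}[\psi'(c)]\,w=u$ and make $\epsilon w$ the first column of $W$. Then $g=\epsilon uz_1+o(\epsilon)$ in $L^4(p)$, so $S(g)\to\lambda_{\max}>\gamma_0$. By Lemma 1(b), points of energy below $\mathcal L_0$ accumulate at each of these settings. They therefore accumulate at the original one. ∎

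**Estimate (7).** A random variable $X\in[1,K]$ satisfies

$$
\mathbb EX^2\le(K+1)\,\mathbb EX-K\le\frac{(K+1)^2}{4K}(\mathbb EX)^2.
$$

Taking $X=f_T'(\xi)$ proves the first bound.

For the asymptotics, put $L=K-1$, $Q=Q(T)$ and $U=\mathrm{Var}\,(\xi-T)_+$. Then

$$
\frac{\mathrm{Var}f_T}{(\mathbb Ef_T')^2}=\frac{1+2LQ+L^2U}{(1+LQ)^2}.\tag{14}
$$

By (13), $U\le Q$. Conditionally on $\xi>T$, the variable $T(\xi-T)$ converges with all moments to a unit exponential as $T\to\infty$. Hence $U\sim2Q/T^2$.

- If $Q\ge(\log K)^2/K$, then (14) is at most $1+1/Q=o(K/\log K)$.
- Otherwise $T^2\ge(2-o(1))\log K$. Using $(1+LQ)^2\ge4LQ$, expression (14) is at most $1+LU/(4Q)\le(1+o(1))K/(4\log K)$.

The choice $Q=1/L$ attains the last bound asymptotically. ∎

## Appendix F. Proofs of Proposition 7 and Corollary 8

Choose $T$ with $\mathbb P(|\xi|>T)=1/K$. Let $\bar m$ and $\tau^2$ be the mean and variance of $\xi$ given $\xi>T$. Define

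$$
\varrho^+(K)=\frac1K\Big[\frac{(1+\tau^2)^2}{\tau^2}+\bar m^2+1\Big].
$$

Since $\bar m^2\sim\tau^{-2}\sim T^2\sim2\log K$, this has the stated asymptotics.

**The collapsed setting.** Choose $T_0\in(0,T)$ with $\mathbb E[\xi^2;T_0<|\xi|\le T]\le1/K$, and distinct numbers $T_1,\dots,T_m\in(T_0,T)$. Set $V=0$, $c=0$ and $b=\bar x$, and let unit $k$ compute $\psi(\alpha z_1/T_k)$. This is a positive multiple of

$$
z_1+(K-1)\,\pi_{T_k}(z_1).
$$

The units have distinct kinks, so together with the constant function they are linearly independent.

**Every combination of units is far from linear.** Let $f$ be a linear combination of the units. It is odd, and for some $s,\beta$,

$$
f(u)=su\ \ (0\le u\le T_0),\qquad f(u)=\beta+sK(u-\bar m)\ \ (u>T).
$$

Put $y^2=\mathbb E[f(\xi)^2;T_0<|\xi|\le T]$. Splitting over the three regions gives

$$
\mathbb Ef^2\ge s^2K\tau^2+\frac{\beta^2}K+y^2,\qquad|\mathbb E[\xi f]|\le|s|(1+\tau^2)+\frac{|\beta|\bar m}K+\frac y{\sqrt K}.
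$$

By Cauchy–Schwarz, $(\mathbb E[\xi f])^2\le\varrho^+(K)\,\mathbb Ef^2$. All other coordinates of $\mathbb E_p[fe]$ vanish, because $f$ is odd and depends only on $z_1$. Adding a constant leaves $\mathbb E_p[fe]$ unchanged and can only increase $\mathbb E_pf^2$. Thus

$$
\|\mathbb E_p[fe]\|^2\le\varrho^+(K)\,\mathbb E_pf^2\tag{15}
$$

for every $f$ in the span of the units and the constant function.

**Local minimality.** The units depend continuously on $(W,c)$ in $L^4(p)$, and their Gram matrix, including the constant, is nonsingular. Two facts therefore hold for nearby parameters. First, (15) holds with a constant arbitrarily close to $\varrho^+(K)$. Second, the $L^4$ and $L^2$ norms are uniformly equivalent on the span.

Any parameter sequence tending to our setting consequently gives a vanishing sequence with

$$
\limsup S(g)\le\varrho^+(K)\,\lambda_{\max}<\gamma_0.
$$

Lemma 1(a) shows that the setting is a local minimum. If $A>1$ it is suboptimal, since $\psi(wz_1)/w\to z_1$ uniformly as $w\to\infty$, so the model approximates the better affine solution from Appendix B.

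Convolving $\psi$ with a narrow Gaussian makes it real-analytic, preserves its slope bounds, and changes it uniformly little. The same continuity argument applies. ∎

**Corollary 8.** By Proposition 6, such a minimum requires $\varrho(K)\le1/A$. By Proposition 7, $\varrho^+(K)<1/A$ suffices. The first bound in (7) forces $K\to\infty$ as $A\to\infty$, and both functions equal $(4+o(1))(\log K)/K$. Solving for $K$ gives the claim. ∎
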